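# On the exact storage capacity of generalized Hopfield models with Curie-Weiss patterns

Claude

*Autonomous unpublished manuscript*

## Summary

Upgang [Upg19] proved that the Hopfield model with interaction function $x^n$ stores at least a multiple of $N^{n-1}/\log N$ Curie-Weiss patterns if $n$ is odd and $\beta<1$. We determine the storage capacity, with its constant and a matching upper bound, for every fixed $n\ge2$ and every fixed $\beta\ge0$. We also treat inverse temperatures which approach $1$ at a polynomial rate. Capacity always refers to a perfect retrieval in one synchronous step, after a fixed fraction $\rho<\frac12$ of randomly chosen spins has been flipped.

For odd $n$ and $\beta<1$ the capacity equals that of i.i.d. patterns. For even $n\ge4$ and $0<\beta<1$ it drops to $N^{(n+1)/2}$, up to a logarithmic factor. At $\beta=1$ it is $N^{n-1}$ for odd $n$ and $N^{(2n-1)/4}$ for even $n$, again up to explicit logarithmic factors, and the capacity for a single pattern is random. For $\beta>1$ retrieval succeeds if the number of patterns is below $1+m^{-2(n-1)}$ and fails if it is above, where $m$ is the spontaneous magnetization.

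The main tool is an asymptotic formula for the largest noise term, valid for exchangeable patterns with a polynomially small symmetric bias whose moments are comparable.

## 1. Introduction to the generalized Hopfield model

The Hopfield model [Hop82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ in a network of $N$ neurons. Krotov and Hopfield [KH16] enlarge its capacity by using the interaction function $x^n$ in place of $x^2$. Fix $n\ge2$ and $\rho\in[0,\frac12)$, and set
$$d=n-1,\qquad a=1-2\rho,\qquad L=\log N .$$
As in [Dem+17; Upg19], the dynamics $\widetilde T=(\widetilde T_i)_{i\le N}$ is
$$\widetilde T_i(\sigma)=\operatorname{sgn}h_i(\sigma),\qquad h_i(\sigma)=\sum_{\mu=1}^M\xi_i^\mu\Big(\sum_{j\ne i}\xi^\mu_j\sigma_j\Big)^{d}.$$
The input $\widetilde\xi^\nu$ arises from $\xi^\nu$ by flipping a uniformly chosen set of $\rho N$ spins, where $\rho N$ is taken to be an integer. These sets are independent of each other and of the patterns. We study the events
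$$\mathcal R_K=\{\widetilde T(\widetilde\xi^\nu)=\xi^\nu\text{ for all }\nu\le K\}.$$
For $\rho=0$ they say that the first $K$ patterns are fixed points.

The patterns are always i.i.d. They are *Curie-Weiss patterns* if $\mathbb P(\xi^\mu=\sigma)$ is proportional to $\exp\big(\frac{\beta}{2N}(\sum_j\sigma_j)^2\big)$.

**Definition 1.1.** *Let $M^*=M^*(N)>0$ and let $\Theta$ be a positive random variable. The capacity for one pattern is $\Theta M^*$ if, along any subsequence of $N$,*
$$\mathbb P(\mathcal R_1)\to\mathbb P(\Theta>c)\quad\text{whenever } M/M^*\to c\in[0,\infty]\text{ and }\mathbb P(\Theta=c)=0 .$$
*The capacity for all patterns is defined in the same way with $\mathcal R_M$.*

For $\Theta=1$ this is a sharp threshold: the probability tends to one if $M\le(1-\varepsilon)M^*$ and to zero if $M\ge(1+\varepsilon)M^*$.

We write $A\approx B$ if $A/B\to1$, in probability when the terms are random, and $A\asymp B$ if the ratio stays between two positive constants. The abbreviation w.h.p. means with probability tending to one. $Z$ is a standard normal variable, and $c,C$ are positive constants which may change from line to line.

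### 1.1. Known results for a perfect retrieval

For $n=2$ and i.i.d. spins, McEliece et al. [McE+87] found the capacity $N/(2\log N)$, and Bovier [Bov99] proved a sharp upper bound. Higher order interactions with i.i.d. spins were studied in [New88; VB91; Bur98; Dem+17; BZM22]. The relevant scale for $\widetilde T$ is
$$M_0=\frac{a^{2d}N^d}{2(2d-1)!!\,L}.$$

**Theorem 1.2** (see Theorems 2.1 and 3.18 in [Upg19]). *Consider Curie-Weiss patterns with $\beta=0$, or with $0<\beta<1$ and $n$ odd. Let $M=c(1-\beta)^dM_0$. Then $\mathbb P(\mathcal R_1)\to1$ if $c<1$, and $\mathbb P(\mathcal R_M)\to1$ if $c<1/n$.*

The case $\beta=0$ goes back to [Dem+17]. For $n=2$, lower bounds with correlated spins were proved by Löwe [Löw98] and by Löwe and Vermet [LV05], whose examples include Curie-Weiss patterns. De Marzo and Iannelli [DI22] gave a signal-to-noise analysis for Ising chain patterns, for $n=2$ and odd $n$. Patterns with a fixed bias were treated by the replica method in [AGS87] and, for higher orders, in [AAC26]. Already [AGS87] observes that a fixed bias makes the capacity of the uncentred Hebb rule bounded.

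To our knowledge, Theorem 1.2 is the strongest earlier result for Curie-Weiss patterns with $\beta>0$ and $n\ge3$. It leaves open the correct constant, an upper bound, even degrees, and $\beta\ge1$. Theorems 3.4 and 3.5 settle these four questions. For fixed $\beta$, the capacity for all patterns has the following order.

| | $0<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| $n$ odd | $N^{n-1}/L$ | $N^{n-1}/L^{(n+1)/2}$ | $1$ |
| $n=2$ | $N/L$ | $N^{3/4}/L^{1/4}$ | $1$ |
| $n\ge4$ even | $N^{(n+1)/2}/L^{1/2}$ | $N^{(2n-1)/4}/L^{(n-1)/4}$ | $1$ |

## 2. Generalized Hopfield model with exchangeable patterns

Let $t$ be a symmetric random variable in $[-1,1]$, whose law may depend on $N$. Given $t$, let $\xi_1,\dots,\xi_N$ be independent spins with mean $t$. In this chapter the pairs $(t_\mu,\xi^\mu)$ are independent copies of $(t,\xi)$. We assume that there are $\kappa\in(0,\frac12]$ and constants $C_r$ such that, for every $r\ge1$ and all large $N$,
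$$\tau:=\|t\|_2\le N^{-\kappa},\qquad \|t\|_r\le C_r\tau. \tag{2.1}$$

We split the postsynaptic potential into signal and noise:
$$N^{-d/2}\xi_i^\nu h_i(\widetilde\xi^\nu)=S\,(1+O(1/N))-H_{i\nu},\qquad S=a^dN^{d/2}, \tag{2.2}$$
where
$$H_{i\nu}=-\xi_i^\nu\sum_{\mu\ne\nu}U^\mu_{i\nu},\qquad U^\mu_{i\nu}=\xi_i^\mu\Big(N^{-1/2}\sum_{j\ne i}\xi_j^\mu\widetilde\xi_j^\nu\Big)^d .$$
Thus $\mathcal R_K$ is decided by $H_K^*=\max_{i\le N,\,\nu\le K}H_{i\nu}$.

### 2.1. Moments of the noise term

We call $y=N^{-1/2}\sum_j\sigma_j$ the magnetization of a configuration $\sigma$. With $P_k(x)=\mathbb E(x+Z)^k$ define
$$D(y)=\mathbb E[tP_d(ty)],\qquad V(y)=\mathbb E[P_{2d}(ty)],\qquad V_1(y)=\mathbb E[P_d(ty)^2],\qquad V_2=V-V_1 .$$
Here $D$ will be the drift of one summand of the noise and $V$ its variance. The part $V_1$ is shared by different inputs at the same neuron.

The covariance of $Z^j$ and $Z^k$ is non-negative, and it vanishes if $j+k$ is odd. Hence $V_1$ and $V_2$ are even polynomials with non-negative coefficients, and $V_2$ has degree at most $2d-2$. For even $d$ we have $D=0$. For odd $d$, $D$ is an odd polynomial with non-negative coefficients. With $\omega(y)=1+\tau|y|$, eq. (2.1) gives
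$$V(y)\asymp\omega(y)^{2d},\qquad\text{and for odd }d\qquad |D(y)|\asymp\tau^2|y|\,\omega(y)^{d-1},\quad |D'(y)|\le C\tau^2\omega(y)^{d-1}. \tag{2.3}$$

Cut $[-\sqrt N,\sqrt N]$ at $0$ and at all points where $\omega$ is an integer power of $1+1/L$. This yields $O(L^2)$ intervals, which we call *cells*. If $y,y'$ lie in one cell, then $\tau|y-y'|\le\omega(y)/L$, and so
$$\|P_k(ty)-P_k(ty')\|_2\le C\omega(y)^k/L. \tag{2.4}$$
In particular, $V_1$ and $V_2$ vary by $O(V/L)$ on a cell.

**Lemma 2.1.** *Let $\sigma,\sigma'$ be fixed configurations with magnetizations $y,y'$, and let $y,y',\hat y$ lie in one cell. Put $U_i(\sigma)=\xi_i(N^{-1/2}\sum_{j\ne i}\xi_j\sigma_j)^d$ and evaluate $V,V_1,V_2$ at $y$. Uniformly in these data, in $i,j$ and in $\theta\in[0,1]$:*

1. *$\|U_i(\sigma)\|_r+\|P_d(ty)\|_r=O(\sqrt V)$ for every fixed $r$.*
2. *$\mathbb EU_i(\sigma)=D(y)+o(1)\,D(|y|\vee N^{-1/4})$.*
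3. *$\operatorname{Var}\big(U_i(\sigma)-(1-\theta)\xi_iP_d(t\hat y)\big)=\theta^2V_1+V_2+o(V)$.*
4. *$\operatorname{Cov}(U_i(\sigma),U_i(\sigma'))=V_1+o(V)$ if $|\sigma\cdot\sigma'|\le N/L$.*
5. *$\operatorname{Cov}(U_i(\sigma),U_j(\sigma'))=o(V)$ if $i\ne j$.*

*Proof.* Write $U_i(\sigma)=\xi_iR^d$ and $R=t\bar y+W$, where
$$\bar y=y-\sigma_i/\sqrt N,\qquad W=N^{-1/2}\sum_{j\ne i}(\xi_j-t)\sigma_j .$$
Given $t$, the variable $W$ is centred. For $r\ge2$ its $r$-th cumulant is $N^{-r/2}c_r(t)\sum_{j\ne i}\sigma_j^r$, where $c_r$ is a polynomial with the parity of $r$ and $c_2(t)=1-t^2$. This cumulant is $O(1/N)$ for even $r\ge4$ and $O(|t\bar y|/N)$ for odd $r$.

Hence $\mathbb E[W^r|t]$ equals $\mathbb EZ^r+O(t^2+1/N)$ for even $r$, and it is $O(|t\bar y|/N)$ for odd $r$. All monomials of $P_k(t\bar y)$ have the same sign, so the binomial formula gives
$$\mathbb E[R^k\,|\,t]=P_k(t\bar y)\,\big(1+O(t^2+1/N)\big). \tag{2.5}$$
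Together with (2.1) and (2.3) this proves (1).

For even $d$, both sides of (2) vanish by symmetry. For odd $d$, eq. (2.5) gives $\mathbb EU_i(\sigma)=\mathbb E[tR^d]=D(\bar y)(1+O(\tau^2+1/N))$. By (2.3),
$$|D(\bar y)-D(y)|\le CN^{-1/4}D(|y|\vee N^{-1/4}),$$
which proves (2).

By the Cauchy-Schwarz inequality, all means in (3)–(5) are $O(\tau\sqrt V)$. It therefore suffices to compute second moments. By (2.4) and (2.5), the second moment in (3) is
$$V-2(1-\theta)V_1+(1-\theta)^2V_1+o(V)=\theta^2V_1+V_2+o(V).$$

For (4), define $R',W'$ from $\sigma'$. Given $t$, the covariance of $W$ and $W'$ is $O(1/L)$, and their joint cumulants of order at least three are $O(N^{-1/2})$. Their mixed moments thus differ from those of two independent standard normal variables by $O(t^2+1/L)$. This gives
$$\mathbb E[R^dR'^d]=\mathbb E[P_d(ty)P_d(ty')]+o(V)=V_1+o(V).$$

For (5), delete both indices $i,j$ from both sums and call the results $\bar R,\bar R'$. This changes the second moment by $O(N^{-1/2}V)$. What remains is $\mathbb E[t^2\bar R^d\bar R'^d]=O(\tau^2V)$. □

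### 2.2. The largest noise term

Statements (3)–(5) describe the covariance of Derrida's generalized random energy model [Der85] with two levels. The neurons form the first level and the inputs form the second. The maximum of that model is described by
$$G(v_1,v_2,\ell)=\max_{0\le s\le L}\Big\{\sqrt{2v_1s}+\sqrt{2v_2(L+\ell-s)}\Big\}
=\begin{cases}\sqrt{2(v_1+v_2)(L+\ell)},&v_1\ell\le v_2L,\\[2pt] \sqrt{2v_1L}+\sqrt{2v_2\ell},&v_1\ell>v_2L.\end{cases}$$
Put $\theta=1$ in the first case and $\theta=\sqrt{v_2L/(v_1\ell)}$ in the second. In both cases
$$G(v_1,v_2,\ell)=(1-\theta)\sqrt{2v_1L}+\sqrt{2(\theta^2v_1+v_2)(L+\ell)}. \tag{2.6}$$
The function $G$ is non-decreasing in each argument and is at least $\sqrt{2(v_1+v_2)L}$. A change of $\ell$ by $o(L)$ changes it by a factor $1+o(1)$. We abbreviate $G(y,\ell)=G(V_1(y),V_2(y),\ell)$.

Let $y_\nu$ be the magnetization of $\widetilde\xi^\nu$, and let $y_{(1)}\ge\dots\ge y_{(K)}$ be the ordered values of $|y_1|,\dots,|y_K|$. Define
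$$\Phi_K=\max_{k\le K}\Big\{M\,D(y_{(k)})+\sqrt M\,G(y_{(k)},\log k)\Big\}.$$

**Theorem 2.2.** *Assume (2.1), $M\ge N^{\kappa/3}$ and $1\le K\le\min\{M,N^d\}$. Then $H_K^*/\Phi_K\to1$ in probability.*

*Proof.* Write $\Phi=\Phi_K$. Throughout, $\nu,\nu'\le K$.

**Step 1: the drift.** By (2.1) and Markov's inequality, w.h.p. $\max_\nu|t_\nu|\le N^{-\kappa/2}$. Condition on the $t_\nu$ and on the flipped sets. Hoeffding's inequality shows that w.h.p.
$$\text{each }\xi^\nu\text{ has at least }N/3\text{ spins of either sign},\qquad|\widetilde\xi^\nu\cdot\widetilde\xi^{\nu'}|\le N/L\ \text{ for }\nu\ne\nu'. \tag{2.7}$$
The Berry-Esseen theorem shows that w.h.p. $y_{(1)}\ge|y_1|\ge N^{-1/4}$.

Given $\widetilde\xi^\nu$, the variables $U_{i\nu}^\mu$, $\mu\ne\nu$, are i.i.d. Let $D_{i\nu}$ be their mean and put $\bar U^\mu_{i\nu}=U^\mu_{i\nu}-D_{i\nu}$. We have $MD(y_{(1)})\le\Phi$ and $\sqrt{MV(y_\nu)L}\le\Phi$. By Lemma 2.1(2), w.h.p. and uniformly in $i,\nu$,
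$$H_{i\nu}=-\xi_i^\nu\Big(MD(y_\nu)+\sum_{\mu\ne\nu}\bar U^\mu_{i\nu}\Big)+o(\Phi). \tag{2.8}$$

**Step 2: the upper bound.** Let $q(y)=\mathbb P(|y_1|\ge|y|)$ and $\ell_\nu=\log(1\vee Kq(y_\nu))$. Since $\mathbb P(q(y_\nu)\le u)\le u$,
$$\sum_{\nu\le K}\mathbb E\,e^{-\ell_\nu}\le K\int_0^1\min\Big\{1,\frac1{Ku}\Big\}\,du=1+\log K. \tag{2.9}$$
Fix a point $\hat y$ in every cell, and let $\hat y_\nu$ be the point in the cell of $y_\nu$. Let $\theta_\nu$ be the value of $\theta$ in (2.6) for $G(y_\nu,\ell_\nu)$. It is a function of $y_\nu$ alone. We decompose
$$\bar U^\mu_{i\nu}=(1-\theta_\nu)A_i^\mu(\hat y_\nu)+B^\mu_{i\nu},\qquad A_i^\mu(\hat y)=\xi_i^\mu P_d(t_\mu\hat y)-D(\hat y).$$

There are only $O(NL^2)$ pairs $(i,\hat y)$. Apply Lemma A.1 to $A_i^\mu(\hat y)/\sqrt{V(\hat y)}$, $\mu\le M$, with $x=L+\sqrt L$, and take a union bound over these pairs. The term $\mu=\nu$ can be removed, because Markov's inequality gives w.h.p. $|A_i^\nu(\hat y)|\le\sqrt{MV(\hat y)}$ for all $i,\nu,\hat y$. Hence w.h.p., for all $i,\nu$,
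$$\Big|\sum_{\mu\ne\nu}A_i^\mu(\hat y_\nu)\Big|\le\sqrt{2MV_1(y_\nu)L}+o(\Phi).$$

Next condition on $\widetilde\xi^\nu$ and apply Lemma A.1 to $B^\mu_{i\nu}/\sqrt{V(y_\nu)}$ with $x=L+\ell_\nu+\sqrt L$. By (2.9), the exceptional probabilities, summed over $i$ and $\nu$, are at most $3e^{-\sqrt L}(1+\log K)\to0$. With Lemma 2.1(3) we get w.h.p., for all $i,\nu$,
$$\Big|\sum_{\mu\ne\nu}B^\mu_{i\nu}\Big|\le\sqrt{2M\big(\theta_\nu^2V_1(y_\nu)+V_2(y_\nu)\big)(L+\ell_\nu)}+o(\Phi).$$
Now (2.6) and (2.8) yield
$$H_{i\nu}\le MD(|y_\nu|)+\sqrt M\,G(y_\nu,\ell_\nu)+o(\Phi).$$

Let $k_\nu$ be the number of $\nu'$ with $|y_{\nu'}|\ge|y_\nu|$, so that $|y_\nu|=y_{(k_\nu)}$. Given $y_\nu$, this number dominates a binomial variable with parameters $K$ and $q(y_\nu)$. If $Kq(y_\nu)\ge L^2$, then $k_\nu\ge Kq(y_\nu)/2$ except with probability $e^{-L^2/8}$. Thus w.h.p. $\ell_\nu\le\log k_\nu+2\log L$ for all $\nu$, and $H_K^*\le(1+o(1))\Phi$.

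**Step 3: separating inputs from noise.** Fix a large integer $B$. Partition $\{1,\dots,K\}$ into at most $B$ blocks of size at most $\lceil M/B\rceil$. For a block $J$, define $\Phi^J\le\Phi$ like $\Phi$, using only the $y_\nu$ with $\nu\in J$. For each $k$, some block contains at least $k/B$ of the $k$ largest values. Therefore
$$\max_J\Phi^J\ge(1-o(1))\Phi. \tag{2.10}$$
Lemma A.1 with $x=(d+2)L$ shows that w.h.p., for all $i$, all $J$ and all $\nu\in J$,
$$\Big|\sum_{\mu\in J\setminus\{\nu\}}\bar U^\mu_{i\nu}\Big|\le CB^{-1/2}\Phi, \tag{2.11}$$
where $C$ does not depend on $B$.

**Step 4: the lower bound.** Fix $J$ and condition on a realization of $(\xi^\nu,\widetilde\xi^\nu)_{\nu\in J}$ which satisfies (2.7). Let $k$ attain the maximum in $\Phi^J$. Among the $k$ indices in $J$ with the largest $|y_\nu|$ there is a set $J'$, with $|J'|\ge ck/L^2$, whose magnetizations lie in one cell. Let $s$ be the sign of this cell and $y=\min_{\nu\in J'}|y_\nu|$.

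Call a pair $(i,\nu)$ with $\nu\in J'$ *adverse* if $\xi_i^\nu=-s$. For such a pair, the drift in (2.8) contributes at least $MD(y)$. There are at least $N|J'|/3$ adverse pairs. Hence we can select $\lceil N/6\rceil$ neurons and, for each of them, $k'=\lceil|J'|/6\rceil$ adverse pairs.

The vectors $(s\bar U^\mu_{i\nu}/\sqrt{V(y)})$, indexed by the selected pairs, are i.i.d. for $\mu\notin J$. By Lemma 2.1 they satisfy the assumptions of Lemma A.2 with $v_1=V_1(y)/V(y)$. That lemma applies to every sequence of realizations, so its conclusion is uniform in the conditioning. Since $M-|J|\ge(1-2/B)M$, w.h.p. some selected pair satisfies
$$s\sum_{\mu\notin J}\bar U^\mu_{i\nu}\ge\sqrt M\,G(y,\log k')-CB^{-1/2}\Phi^J .$$

We have $\log k'\ge\log k-O(\log L)$, and $D$ and $G$ are monotone in $y$. With (2.8) and (2.11) we conclude that w.h.p. $H_K^*\ge\Phi^J-CB^{-1/2}\Phi$. There are at most $B$ blocks, so (2.10) gives $H_K^*\ge(1-CB^{-1/2})\Phi$ w.h.p. As $B$ is arbitrary, the theorem follows. □

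**Corollary 2.3.** *Assume (2.1).*

1. *If $M\le N^{\kappa/3}$, then $\mathbb P(\mathcal R_M)\to1$. If $M\ge N^d$, then $\mathbb P(\mathcal R_1)\to0$.*
2. *If $N^{\kappa/3}\le M\le N^d$ and $K\le M$, then for every $\varepsilon>0$*
$$\mathbb P(\Phi_K\le(1-\varepsilon)S)-o(1)\le\mathbb P(\mathcal R_K)\le\mathbb P(\Phi_K\le(1+\varepsilon)S)+o(1).$$

*Proof.* Statement (2) follows from (2.2) and Theorem 2.2. So does the case $M\ge N^d$, because then $\Phi_1/S\ge\sqrt{2L}$.

Let $M\le N^{\kappa/3}$. By Lemma 2.1(1) and Markov's inequality, w.h.p. all $|U^\mu_{i\nu}|$ are at most $N^{\kappa/3}\sqrt{V(y_\nu)}$. Since $|y_\nu|\le\sqrt N$, we have $\sqrt{V(y_\nu)}\le CN^{d/2-\kappa}$. Hence w.h.p. $H_M^*\le CN^{d/2-\kappa/3}=o(S)$. □

In three situations $\Phi_K$ takes a simple form.

**Lemma 2.4.** *Assume (2.1) and $K\le N^d$.*

1. *$\Phi_1=MD(|y_1|)+\sqrt{2MV(y_1)L}$.*
2. *If $\tau y_{(1)}\to\infty$ in probability, then $\Phi_K\approx y_{(1)}^d\big(M\,\mathbb Et^n+\sqrt{2ML\,\mathbb Et^{2d}}\big)$.*
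3. *If $\tau y_{(1)}\to0$ in probability, then, up to factors tending to one in probability, $\Phi_K$ lies between the maximum and the sum of*
$$\Phi'=d!!\,M\tau^2y_{(1)}\mathbf 1_{\{n\text{ even}\}}\qquad\text{and}\qquad\Phi''=\sqrt{2(2d-1)!!\,M\log(NK)}.$$

*Proof.* Statement (1) is the definition.

In (2), the leading monomials of $D$ and $V_1$ dominate at $y_{(1)}$, and $V_2(y_{(1)})=o(V_1(y_{(1)}))$. So the term $k=1$ is asymptotically maximal and has the stated value. Note that $\mathbb Et^n=0$ for odd $n$.

In (3), the linear monomial of $D$ dominates, which gives $\Phi'$. Moreover, uniformly in $k$,
$$V(y_{(k)})\to(2d-1)!!\qquad\text{and}\qquad V_1(y_{(k)})\to v_1:=(\mathbb EZ^d)^2 .$$
For these limits the first case in the formula for $G$ applies, provided that $(d+1)v_1\le(2d-1)!!$, since $\log K\le dL$. For odd $d$ we have $v_1=0$. For even $d$ the inequality follows from
$$\frac{(2d-1)!!}{(d-1)!!}=(d+1)(d+3)\cdots(2d-1)\ge3\cdot5\cdots(d+1)=(d+1)\,(d-1)!! .$$
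This proves the upper bound. The terms $k=1$ and $k=K$ give the lower bound. □

## 3. Generalized Hopfield model with Curie-Weiss patterns at all temperatures

### 3.1. Results about the bias and the magnetization

Curie-Weiss patterns have the mixture form used in Chapter 2. For $\beta=0$ take $t=0$. For $\beta>0$ take $t=\tanh u$, where $u$ has a density proportional to $e^{-N\psi(u)}$ with
$$\psi(u)=\frac{u^2}{2\beta}-\log\cosh u$$
(see Theorem 3.8 in [Upg19]). We allow $\beta$ to depend on $N$. For $\beta>1$, let $m$ be the positive solution of $m=\tanh(\beta m)$.

The estimates in this section are variants of classical limit theorems, see [EN78; EL04; EL10]. We prove them in the form which we need.

**Lemma 3.1.** *Let $0<\gamma<\frac12$ and $1+N^{-\gamma}\le\beta\le C$. Then $m^2\asymp\beta-1$, with $m^2\approx3(\beta-1)$ if $\beta\to1$, and for large $N$*
$$\mathbb P\Big(\big||t|-m\big|>L/\sqrt{N(\beta-1)}\Big)\le e^{-cL^2}.$$

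*Proof.* The function $g(v)=\tanh(\sqrt v)/\sqrt v$ is smooth on $[0,\infty)$, with $g'<0$, $g(0)=1$ and $g'(0)=-\frac13$. The point $u_0=\beta m$ is bounded and solves $g(u_0^2)=1/\beta$. This gives the statements about $m$.

We have $\psi'(u)=u(g(u_0^2)-g(u^2))$. So $\psi$ decreases on $[0,u_0]$ and increases afterwards, and
$$\psi(u)-\psi(u_0)\asymp(\beta-1)(u-u_0)^2\qquad\text{for }|u-u_0|\le u_0/2 .$$
Also $\psi(u)-\psi(u_0)\ge cu^2$ for $u$ above a constant.

Put $w=L/\sqrt{N(\beta-1)}=o(u_0)$. The integral of $e^{-N(\psi-\psi(u_0))}$ over $[0,\infty)$ is at least $cN^{-1/2}$. The region $|u-u_0|>w$ contributes at most $Ce^{-cL^2}$. Since $\tanh$ is 1-Lipschitz, the claim follows. □

**Lemma 3.2.** *If $0\le\beta\le1+N^{-\gamma}$ with $0<\gamma<\frac12$, then (2.1) holds for every $\kappa\in(0,\gamma/2)$.*

*Proof.* Newman's Gaussian inequality [New75] states that, in a ferromagnetic Ising model with pair interactions and no field, $\mathbb E[\xi_1\cdots\xi_{2k}]$ is at most the sum over all pairings of the products of two-point functions. For $2k\le N$ this reads $\mathbb Et^{2k}\le(2k-1)!!\,\tau^{2k}$.

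Furthermore, $\mathbb E(\sum_j\xi_j)^2=N+N(N-1)\tau^2$ is non-decreasing in $\beta$, because its derivative is a positive multiple of a variance. At $\beta=1+N^{-\gamma}$, Lemma 3.1 gives $\tau^2\approx3N^{-\gamma}$. □

We distinguish three regimes.

- **(I)** Either $\beta\in[0,1)$ is fixed, and then we put $\gamma=0$, or $\beta=1-N^{-\gamma}$ with $0<\gamma<\frac12$. Set $\chi=\beta/(1-\beta)$ and $\varsigma=\sqrt{1+a^2\chi}$.
- **(II)** $\sqrt N(\beta-1)\to b\in\mathbb R$. This includes $\beta=1$. Let $X$ be independent of $Z$, with a density proportional to $\exp(bx^2/2-x^4/12)$.
- **(III)** $\beta=1+N^{-\gamma}$ with $0<\gamma<\frac12$, so that $m^2\approx3N^{-\gamma}$.

**Lemma 3.3.** *Let $N^c\le K\le N^d$.*

1. *In (I) with $\beta>0$: $\tau^2\approx\chi/N$, $\ y_1/\varsigma\Rightarrow Z$ and $y_{(1)}\approx\varsigma\sqrt{2\log K}$.*
2. *In (II): $N^{1/4}t\Rightarrow X$ with all moments, $\ N^{-1/4}y_1\Rightarrow aX$ and $y_{(1)}\approx a(12N\log K)^{1/4}$.*
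3. *In (III): $\mathbb E|t|^r\approx m^r$ for all $r\ge1$, and $|y_1|\approx y_{(1)}\approx am\sqrt N$.*

*Proof.* Write $y_\nu=a\sqrt N\,t_\nu+W_\nu$. Given $t_\nu$ and the flipped set, $W_\nu$ is a normalized sum of independent centred spins. Hence $\log\mathbb E[e^{\lambda W_\nu}|t_\nu]$ is at most $\lambda^2/2$, and it equals $(1-t_\nu^2)\lambda^2/2+O(|\lambda|^3/\sqrt N)$. In particular, $\max_\nu|W_\nu|\le C\sqrt L$ w.h.p. With Lemma 3.1 this proves (3).

Let $\psi_4(u)=u^2/2-\log\cosh u$. Then
$$c\min\{u^2,u^4\}\le\psi_4(u)\le u^4/12\qquad\text{and}\qquad\psi_4(u)=u^4/12+O(u^6).$$

In (I) put $x=u\sqrt{N/\chi}$. Then $0\le N\psi(u)-x^2/2\le\chi^2x^4/(12N)$, and $\chi^2/N$ decays polynomially. So the density of $x$ is at most $1+o(1)$ times the standard normal density, and the two are uniformly equivalent on $|x|\le L$. We have $|t|\le|u|$ everywhere and $t=u(1+O(\chi L^2/N))$ on $|x|\le L$.

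It follows that $\tau^2\approx\chi/N$ and that $\mathbb Ee^{\lambda y_1/\varsigma}\approx e^{\lambda^2/2}$ uniformly for $|\lambda|\le C\sqrt L$. This gives the convergence in distribution. By the Gärtner-Ellis theorem it also gives $\mathbb P(|y_1|\ge z\varsigma\sqrt L)=N^{-z^2/2+o(1)}$ for $z>0$. As the $y_\nu$ are independent, (1) follows.

In (II) the density of $x=N^{1/4}u$ is proportional to $\exp(b_Nx^2/2-N\psi_4(N^{-1/4}x))$ with $b_N\to b$. The exponent equals $b_Nx^2/2-x^4/12+o(1)$ uniformly on $|x|\le L$, and it is at most $-x^2$ elsewhere. This yields convergence with all moments, as well as $\mathbb P(N^{1/4}|t|\ge zL^{1/4})=N^{-z^4/12+o(1)}$. Since $\max_\nu|W_\nu|=o(N^{1/4})$ w.h.p., (2) follows. □

### 3.2. Main result for high and near-critical temperatures

**Theorem 3.4.** *Fix $n\ge2$ and $\rho\in[0,\frac12)$. The Hopfield model with dynamics $\widetilde T$ and independent Curie-Weiss patterns has the following capacities in the sense of Definition 1.1.*

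| Regime | Degree | One pattern | All patterns |
|---|---|---|---|
| (I) | $n$ odd; or $n=2$, $\gamma\le\frac13$; or $\beta=0$ | $M_0$ | $M_0/n$ |
| (I), $\beta>0$ | $n\ge4$ even; or $n=2$, $\gamma>\frac13$ | $\dfrac{M_1}{\lvert Z\rvert}$ | $\dfrac{M_1}{\sqrt{(n+1-3\gamma)L}}$ |
| (II) | $n$ odd | $\dfrac{a^{2d}N^d}{2\,v(X)\,L}$ | $\dfrac{N^d}{2(12d)^{d/2}\,\mathbb E[X^{2d}]\,L^{(n+1)/2}}$ |
| (II) | $n$ even | $\dfrac{a^dN^{(2n-1)/4}}{w(\lvert X\rvert)}$ | $\dfrac{N^{(2n-1)/4}}{\mathbb E[X^n]\,((6n-3)L)^{d/4}}$ |
| (III) | $n$ odd | $m^{-4d}/(2L)$ | $m^{-4d}/(2L)$ |
| (III) | $n$ even | $m^{-(2n-1)}$ | $m^{-(2n-1)}$ |

*Here $d=n-1$, $a=1-2\rho$, $L=\log N$, and*
$$M_0=\frac{a^{2d}N^d}{2(2d-1)!!\,L},\qquad M_1=\frac{a^dN^{(n+1)/2}}{d!!\,\chi\,\varsigma},$$
$$v(x)=\mathbb E[(axX+Z)^{2d}],\qquad w(x)=\mathbb E[X(axX+Z)^d].$$

*Proof.* Write an entry of the table as $\Theta M^*$, let $M/M^*\to c$, and take $K=1$ or $K=M$ according to the column. Each $M^*$ grows at least like a power of $N$ and is $o(N^d)$.

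By Lemma 3.2 we may choose $\kappa$ so small that (2.1) holds and $N^{\kappa/3}=o(M^*)$. By Corollary 2.3(1) we may then assume $N^{\kappa/3}\le M\le N^d$. By Corollary 2.3(2) it suffices to show that $\Phi_K/S$ converges in distribution on $[0,\infty]$ to $c/\Theta$ or to $\sqrt{c/\Theta}$. We use that $\log M\asymp L$, and that $\log M\approx\log M^*$ if $0<c<\infty$.

**Regime (I).** Lemma 3.3 and $\gamma<\frac12$ give $\tau y_{(1)}\to0$. In Lemma 2.4(3),
$$\frac{\Phi''}{S}=\sqrt{\frac{M}{M_0}\cdot\frac{\log(NK)}{L}} .$$
If $n$ is odd or $\beta=0$, then $\Phi'=0$. Since $\log(NM_0)\approx nL$, the first row follows in these cases. Otherwise
$$\frac{\Phi'}S\approx\frac M{M_1}\cdot\frac{y_{(1)}}{\varsigma},\qquad M_1\asymp N^{(n+1-3\gamma)/2}.$$
If $n=2$ and $\gamma\le\frac13$, then $M_0=o(M_1/\sqrt L)$. So $\Phi'/S\to0$ for $M=O(M_0)$, and we obtain the first row again.

In the remaining cases $M_1=o(M_0)$, so $\Phi''/S\to0$ for $M=O(M_1)$. The factor $y_{(1)}/\varsigma$ converges in distribution to $|Z|$ for $K=1$, and it is equivalent to $\sqrt{2\log M}$ for $K=M$. This proves the second row.

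**Regime (II).** By Lemma 3.3, $V(y_1)\Rightarrow v(X)$. For even $n$, also $N^{1/4}D(|y_1|)\Rightarrow w(|X|)$, and this limit is almost surely positive. Lemma 2.4(1) gives the entries for one pattern. Here we use that $D=0$ for odd $n$. For even $n$ the square root term is negligible for $M=O(M^*)$, because $(2n-1)/4<d$.

For $K=M$, the product $\tau y_{(1)}$ has order $L^{1/4}$. Lemma 2.4(2) gives
$$\frac{\Phi_M}S\approx(12\log M)^{d/4}\left(\frac{M\,\mathbb E[X^n]}{N^{(2n-1)/4}}+\sqrt{\frac{2ML\,\mathbb E[X^{2d}]}{N^d}}\right).$$
For odd $n$ the first summand vanishes and $\log M^*\approx dL$. For even $n$ the second summand is negligible for $M=O(M^*)$, and $12\log M^*\approx(6n-3)L$.

**Regime (III).** Now $\tau y_{(1)}\approx am^2\sqrt N\to\infty$ for both values of $K$. Lemma 2.4(2) gives
$$\Phi_K/S\approx Mm^{2n-1}\mathbf 1_{\{n\text{ even}\}}+\sqrt{2ML}\,m^{2d}.$$
This settles odd $n$. For $M=O(m^{-(2n-1)})$ the second summand is $O(\sqrt L\,m^{d-1/2})=o(1)$, which settles even $n$. □

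### 3.3. Main result for low temperatures

It remains to treat a bias which is not polynomially small. Let
$$I(x)=\tfrac12\big((1+x)\log(1+x)+(1-x)\log(1-x)\big),\qquad x\in[0,1],$$
and extend its inverse by $I^{-1}(z)=1$ for $z\ge\log2$. Put $\bar m=m$ for even $n$ and $\bar m=0$ for odd $n$. Define
$$\Psi(x)=x\min\{1,\ \bar m+I^{-1}(L/x)\},\qquad x>0 .$$
Since $I(x)/x^2$ is increasing, $\sqrt x\,I^{-1}(L/x)$ and $\Psi(x)/\sqrt x$ are non-decreasing. Both equal $1$ at $x=1$. In particular, $\Psi$ is an increasing bijection of $(0,\infty)$.

**Theorem 3.5.** *Fix $n\ge2$ and $\rho\in[0,\frac12)$. Let $\beta=\beta(N)>1$ be bounded with $\log(\beta-1)=o(L)$, and define $M^*$ by $\Psi(M^*)=m^{-2d}$. Then for every $\varepsilon\in(0,1)$:*

1. *If $M-1\le(1-\varepsilon)M^*$, then $\mathbb P(\mathcal R_M)\to1$.*
2. *If $M-1\ge(1+\varepsilon)M^*$, then $\mathbb P(\mathcal R_1)\to0$.*

*For fixed $\beta>1$ and large $N$ we have $M^*=m^{-2d}$. Thus $\mathbb P(\mathcal R_M)\to1$ if $M<1+m^{-2d}$, and $\mathbb P(\mathcal R_1)\to0$ if $M>1+m^{-2d}$.*

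*Proof.* The last part follows from (1) and (2), because $\Psi(x)=x$ for $x\le L/\log2$.

Put $Q=m^{-2d}=N^{o(1)}$ and $M'=M-1$, where we may assume $M'\ge1$. We have $Q\le M^*\le Q^2$. Passing to subsequences, we may assume that $m\to m_\infty\in[0,1)$ and that either $M'=O(Q^2)$ or $M'/Q^2\to\infty$.

Let $s_\mu=\operatorname{sgn}t_\mu$ and $\eta_i^\mu=s_\mu^d\xi_i^\mu$. For fixed $i$, the $\eta_i^\mu$ are i.i.d. signs with mean $\bar\eta=(1+o(1))\bar m$. W.h.p. the set $\mathcal I=\{i:\eta_i^1=-1\}$ and its complement both have at least $cN$ elements.

For $\mu\ne\nu$, the conditional mean of $\xi^\mu\cdot\widetilde\xi^\nu$ given $t_\mu$, $t_\nu$ and the flipped set is $aNt_\mu t_\nu$. By Hoeffding's inequality and Lemma 3.1, with probability at least $1-e^{-cL^2}$,
$$\frac1{aNm^2}\sum_{j\ne i}\xi_j^\mu\widetilde\xi_j^\nu=s_\mu s_\nu+O(N^{-1/3})\qquad\text{for all }i. \tag{3.1}$$

**Case 1: $M'=O(Q^2)$.** Then $M=N^{o(1)}$, and w.h.p., for all $i$ and $\nu$,
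$$\frac{\xi_i^\nu h_i(\widetilde\xi^\nu)}{(aNm^2)^d}=Q+\eta_i^\nu\sum_{\mu\ne\nu}\eta_i^\mu+o(1). \tag{3.2}$$

Fix a small $\delta>0$ and let $x=(1+\delta)I^{-1}(L/M')$. The event $|\sum_{\mu\ne\nu}\eta_i^\mu|>M'(\bar\eta+x)$ is empty if $\bar\eta+x\ge1$. Otherwise the Chernoff bound shows that its probability is at most
$$2e^{-M'I(x)}\le2N^{-(1+\delta)^2}.$$
Indeed, the rate of the upper tail is $\int_0^x(x-z)I''(\bar\eta+z)\,dz\ge I(x)$, and the lower tail is dominated by that of fair signs.

By a union bound, w.h.p. all these sums are at most $(1+2\delta)\Psi(M')$ in absolute value. Under the assumption of (1) we have $\Psi(M')\le\sqrt{1-\varepsilon}\,Q$. So (3.2) proves (1).

Under the assumption of (2) we have $\Psi(M')\ge\sqrt{1+\varepsilon}\,Q$. By (3.2) it suffices to find, w.h.p., some $i\in\mathcal I$ with
$$\sum_{\mu\ge2}\eta_i^\mu\ge(1-2\delta)\Psi(M'). \tag{3.3}$$
Condition on $\xi^1$ and all $t_\mu$. Then different neurons are independent. If $m_\infty>0$, then $M'$ is bounded. W.h.p. the $|t_\mu|$ are bounded away from one, so each sum equals $M'$ with probability at least $c$. This gives (3.3).

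Let $m_\infty=0$, so that $M'\to\infty$. Take independent fair signs $\zeta_i^\mu$. We realize $\eta_i^\mu$ by setting it, independently, equal to $s_\mu^{d+1}$ with probability $|t_\mu|$ and equal to $\zeta_i^\mu$ otherwise. For $x=(1-\delta)I^{-1}(L/M')$, the standard lower bound for binomial coefficients gives
$$\mathbb P\Big(\sum_{\mu\ge2}\zeta_i^\mu\ge M'x-2\Big)\ge\frac{e^{-M'I(x)}}{M'+1}\ge N^{-(1-\delta)^2-o(1)} .$$
So w.h.p. this event occurs for some $i\in\mathcal I$. Take the first such $i$ and condition on the $\zeta$'s as well. Then $\sum_{\mu\ge2}\eta_i^\mu$ has variance $O(mM')$ and mean
$$(1-m)\sum_{\mu\ge2}\zeta_i^\mu+m\sum_{\mu\ge2}s_\mu^{d+1}+o(1).$$
The term $m\sum_{\mu\ge2}s_\mu^{d+1}$ has mean $\bar mM'$ and variance at most $m^2M'$. Both fluctuations are $o(\sqrt{M'})$ in probability, and $\sqrt{M'}\le\Psi(M')$. This proves (3.3).

**Case 2: $M'/Q^2\to\infty$.** Only (2) has to be shown. Condition on $(t_1,\xi^1,\widetilde\xi^1)$. By Markov's inequality, w.h.p. (3.1) with $\nu=1$ still has conditional probability at least $1-e^{-cL^2}$, for a smaller $c$. The vectors with entries
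$$Y_i^\mu=\xi_i^\mu\Big(\frac1{aNm^2}\sum_{j\ne i}\xi_j^\mu\widetilde\xi_j^1\Big)^d,\qquad\mu\ge2,$$
are i.i.d., and their entries are bounded by $N^{o(1)}$. Hence $\|Y_i^\mu-s_1^d\eta_i^\mu\|_3=O(N^{-1/3})$. The event $\mathcal R_1$ requires
$$\xi_i^1\sum_{\mu\ge2}Y_i^\mu\ge-2Q\quad\text{for all }i,\qquad\text{where }Q=o(\sqrt{M'}). \tag{3.4}$$

If $n$ is even, take $i\in\mathcal I$. The left side of (3.4) has mean $-(1+o(1))mM'$ and variance $O(M')$. Since $m\sqrt{M'}\to\infty$, Chebyshev's inequality gives $\mathbb P(\mathcal R_1)\to0$.

If $n$ is odd, the $Y_i^\mu$ are centred by symmetry. Fix $r$ and choose $r$ neurons for each sign of $\xi_i^1$. By Lyapunov's theorem, the corresponding $2r$ sums $M'^{-1/2}\sum_\mu Y_i^\mu$ converge jointly to $m_\infty Z_0+\sqrt{1-m_\infty^2}\,Z_i$, with independent standard normal $Z_0,Z_i$.

Given $Z_0$, there are $r$ chosen neurons with $\xi_i^1Z_0\le0$. Each of them, independently, has the sign required by (3.4) with probability at most $\frac12$. Hence $\limsup\mathbb P(\mathcal R_1)\le2^{-r}$ for every $r$. □

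### 3.4. Conclusions about the role of temperature and degree

The first row of Theorem 3.4 contains Theorem 1.2. It removes the factor $(1-\beta)^{n-1}$ and shows that the resulting constants are optimal. The second row shows that Theorem 1.2 with $\beta>0$ cannot be extended to even $n\ge4$, since the drift $D$ then overwhelms the signal long before the fluctuations do. The standard model $n=2$ keeps its full capacity at $\beta=1-N^{-\gamma}$ exactly for $\gamma\le\frac13$.

At the critical point, the capacity for all patterns is set by the most strongly magnetized input. It does not depend on $\rho$, because corruption weakens the signal and the noise of this input by the same factor.

Every bounded sequence $\beta(N)\ge0$ has a subsequence to which either Theorem 3.5 or, through Lemma 3.2, Corollary 2.3 applies. So the formula for $\Phi_K$ also covers the crossovers between the rows of the table.

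We do not determine the retrieval probability exactly at a deterministic threshold. For fixed $\beta>1$ this concerns only the value $M=1+m^{-2d}$, if it is an integer. Iterated updates and the exponential interaction function are not treated here.

## A. Appendix

In both lemmas $M\ge N^c$ for a fixed $c>0$. We say that random variables have *bounded moments* if, for each $r$, their $L^r$-norms are bounded uniformly in $N$ and in all indices.

### A.1. A tail bound

**Lemma A.1.** *Let $M'\le M$, and let $Y^1,\dots,Y^{M'}$ be i.i.d. and centred, with bounded moments and variance at most $v$. For large $N$ and all $0\le x\le CL$,*
$$\mathbb P\Big(\Big|\sum_\mu Y^\mu\Big|>\sqrt{2M'vx}+\sqrt M\Big)\le3e^{-x}.$$
*How large $N$ must be depends only on $c$, $C$ and the moment bounds.*

*Proof.* Replace $Y^\mu$ by $Y^\mu\mathbf 1_{\{|Y^\mu|\le M^{1/4}\}}$. This changes the sum with probability $O(M^{1-r/4})\le e^{-x}$, if $r$ is large enough. By the fifth moment bound, the mean of the new sum is $O(1)$. By Bernstein's inequality, the new sum deviates from its mean by more than $\sqrt{2M'vx}+2M^{1/4}x$ with probability at most $2e^{-x}$. Finally, $M^{1/4}L=o(\sqrt M)$. □

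### A.2. Gaussian comparison

The Gaussian part of the next proof is the usual lower bound in the model of [Der85]. The comparison uses Lindeberg's method with a smooth maximum, as in [Cha05; CCK13].

**Lemma A.2.** *Let $N/6\le N'\le N$, $1\le k\le N^C$, and $v_1,v_2\ge0$ with $v_1+v_2=1$, all of which may depend on $N$. Let $Y^1,\dots,Y^M$ be i.i.d. centred vectors indexed by $\{1,\dots,N'\}\times\{1,\dots,k\}$. Suppose that their entries have bounded moments and that, uniformly,*
$$\operatorname{Cov}(Y^1_{i\nu},Y^1_{i'\nu'})=v_1\delta_{ii'}+v_2\delta_{ii'}\delta_{\nu\nu'}+o(1).$$
*Then for every $\varepsilon>0$, w.h.p.*
$$\max_{i,\nu}M^{-1/2}\sum_\mu Y^\mu_{i\nu}\ge G(v_1,v_2,\log k)-\varepsilon\sqrt L .$$

*Proof.* Write $G=G(v_1,v_2,\log k)$. Let $\Gamma_{i\nu}=\sqrt{v_1}Z_i+\sqrt{v_2}Z_{i\nu}$ with independent standard normal variables. Let $s$ attain the maximum which defines $G$, and put $s'=(s-\sqrt L)_+$.

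The number of $i$ with $Z_i\ge\sqrt{2s'}$ is binomial with mean at least $ce^{L-s'}/\sqrt L\to\infty$. So w.h.p. it is at least half of its mean. For $p\ge1$ independent standard normal variables, the difference between their maximum and $\sqrt{2\log p}$ is tight, uniformly in $p$. Applying this to the $Z_{i\nu}$ with such $i$, we get $\max\Gamma\ge G-\varepsilon\sqrt L$ w.h.p.

Now let $F(z)=\lambda^{-1}\log\sum_{i,\nu}e^{\lambda z_{i\nu}}$ with $\lambda=\Lambda\sqrt L$. Choose the constant $\Lambda$ so large that $0\le F(z)-\max z\le\varepsilon\sqrt L$. The absolute values of the partial derivatives of $F$ of order one, two and three have sums at most $1$, $2\lambda$ and $6\lambda^2$.

Take a smooth $\phi:\mathbb R\to[0,1]$ which vanishes below $-2\varepsilon$ and equals one above $-\varepsilon$. For $f=\phi((F-G)/\sqrt L)$, the corresponding sums of order two and three are $O(1)$ and $O(\sqrt L)$.

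Replace $Y^1,\dots,Y^M$ one at a time by independent copies of $\Gamma$, and expand $f$ to second order. The first order terms vanish. The second order terms differ by $o(1)/M$ in each step. Therefore
$$\Big|\mathbb Ef\Big(M^{-1/2}\sum_\mu Y^\mu\Big)-\mathbb Ef(\Gamma)\Big|\le o(1)+C\sqrt{L/M}\,\big(\mathbb E\|Y^1\|_\infty^3+\mathbb E\|\Gamma\|_\infty^3\big).$$
For every $r\ge3$ the last bracket is $O((N'k)^{3/r})$, which is $O(M^{1/4})$ for large $r$. Since $\mathbb Ef(\Gamma)\to1$, the claim follows with $3\varepsilon$ in place of $\varepsilon$. □
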